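# Sharp Convergence Limits for the Length-Changeable Incremental Extreme Learning Machine with Bounded Sigmoid Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** The length-changeable incremental extreme learning machine (LCI-ELM) adds a block of hidden nodes at each step and rescales the existing network by one least-squares weight. We determine how fast it can converge under arbitrary node selection, for blocks of bounded length and logistic nodes with parameters in $[-1,1]$. Let the target lie in $L^2([-1,1]^d)$, at a distance of exact order $K^{-s}$ from the polynomials of degree $K$. The best error bound that can hold at all large steps $n$ is $(\ln n)^{-s}$, and random nodes attain it. In contrast, we construct a target-dependent node sequence that attains $n^{-s/\max\{d,2\}}$ at infinitely many steps, up to an arbitrarily slowly growing factor. No incremental method with frozen output weights and bounded errors can do this. For $d\le2$ the slowly growing factor cannot be removed for any such target. For $d\ge3$ the rate is optimal up to a logarithmic factor for some targets, when the block lengths are eventually one.

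**Keywords** single-hidden-layer feed-forward network, incremental extreme learning machine, node selection, convergence rate, lower bound

## 1 Introduction

A single-hidden-layer feed-forward network with $L$ logistic nodes computes
$$\sum_{j=1}^L\beta_j\,\sigma(a_j\cdot x+b_j),\qquad \sigma(z)=1/(1+e^{-z}).$$
Incremental extreme learning machines grow such a network step by step. I-ELM [1] adds one random node and freezes its output weight. EI-ELM [2] does the same with the best of several candidates, while EM-ELM [3] refits all output weights. Wu, Liu and Jiang [4] introduced LCI-ELM, which adds a block of nodes and multiplies all old weights by one common factor. They stated a universal approximation theorem without a rate, observed faster convergence than I-ELM, and asked for new ways of adding nodes.

This paper determines how much any way of adding nodes can achieve. We keep the setting of the sigmoid experiments in [4], where the hidden parameters lie in $[-1,1]$ and the block lengths are bounded. Suppose that the best polynomial approximation of degree $K$ to the target has error of exact order $K^{-s}$. There are two different answers.

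1) If a bound must hold at every large step, no selection rule improves the order $(\ln n)^{-s}$ obtained with random nodes (Theorems 1 and 3).

2) At a prescribed step, suitably chosen nodes give the order $n^{-s/\max\{d,2\}}$. A single run comes arbitrarily close to this order infinitely often (Theorem 4). The exponent is sharp for every such target when $d\le2$. When $d\ge 3$ it is sharp for some targets, if the block lengths are eventually one (Theorems 1 and 2).

Thus for $d\ge2$ one rescaling weight per step recovers the rate $n^{-s/d}$, which Mhaskar [5] obtained with all output weights free. The reason is that the product of the rescaling weights can grow almost as fast as $e^{\sqrt n}$. We insert an exponentially small copy of a good network and use this product to enlarge it.

The closest earlier work concerns relaxed greedy approximation. With one node per step, LCI-ELM uses the same two-dimensional minimization as Temlyakov's greedy algorithm with free relaxation [6]. Barron *et al.* [7] analyzed relaxed greedy selection, and Griebel and Oswald [8] analyzed random selection. These bounds balance the error of a comparison network against its weight norm divided by $\sqrt n$, and in our setting they give at best logarithmic rates. Theorem 3 is a bound of this kind and is included to show sharpness. The lower bounds of Klusowski and Siegel [9] concern one selection rule on specially built dictionaries. Fu and Wang [10] obtain optimal Sobolev rates for sigmoidal networks with growing hidden weights and freely chosen output weights.

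Attali [11] derives lower bounds for analytic networks with constrained output weights by comparison with polynomials. We use the same comparison, but LCI-ELM comes with no such constraint, so the growth of its weights has to be determined. The fact that many nearly identical projections can move a vector at little cost is familiar from the study of products of projections [12]. To our knowledge, Theorem 1(a), (b) and the construction behind Theorem 4 are new.

Section 2 fixes the model, and Section 3 proves the lower bounds. Sections 4 and 5 treat random and chosen nodes. Section 6 compares the rates, and Section 7 concludes.

## 2 LCI-ELM with Arbitrary Hidden Nodes

Let $X=[-1,1]^d$. Norms and inner products are those of $L^2(X)$, and the target is normalized by $\|f\|=1$. A *node* is a function $g_{a,b}(x)=\sigma(a\cdot x+b)$ with $(a,b)\in\Theta=[-1,1]^{d+1}$. Let $\Sigma_T$ be the set of linear combinations of at most $T$ nodes.

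The letters $c,C$ denote positive constants that are independent of $n$ and $K$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. Every node has norm $\asymp1$.

**Definition 1.** *A run of LCI-ELM is a sequence with $f_0=0$ in which $f_n$ is the orthogonal projection of $f$ onto the span of $f_{n-1}$ and a block of $t_n$ nodes. We require $1\le t_n\le T$ for some fixed $T$. The nodes may be selected in any way. A unit run has $t_n=1$ for all $n$.*

A node may be repeated, and is then counted again. The schedule used in [4] has $t_n=1$ for all large $n$. Put $e_n=f-f_n$ and $\delta_n=\|f_n-f_{n-1}\|$. For every node $g$ of block $n$,
$$e_n\perp f_n,\qquad e_n\perp g,\qquad \delta_n^2=\|e_{n-1}\|^2-\|e_n\|^2,\qquad \delta_n\ge c|\langle e_{n-1},g\rangle|. \tag{1}$$
In particular, $\sum_n\delta_n^2\le1$.

**Definition 2.** *Let $\Pi_K$ be the orthogonal projection onto the polynomials of total degree at most $K$. Put $E_K(h)=\|h-\Pi_Kh\|$ and $E_K=E_K(f)$.*

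Throughout the paper we assume
$$\lim_{K\to\infty}E_K^{1/K}=1. \tag{A}$$
This holds whenever $E_K\asymp K^{-s}$ for some $s>0$, and it excludes analytic targets.

We use Bernstein's theorem in the following form. A function that is holomorphic and bounded by 1 on a fixed complex neighborhood of a cube is, on that cube, uniformly within $Ce^{-cK}$ of a polynomial of total degree $K$. The function may take values in a Hilbert space.

## 3 Lower Bounds for Every Node Selection

The first lemma is a Bernstein-type inequality for analytic families; compare [13]. Its constants do not depend on the output weights, even when nodes nearly cancel.

**Lemma 1.** *There are $C,\gamma>0$, depending only on $d$ and $T$, such that $E_K(h)\le Ce^{-\gamma K}\|h\|$ for all $h\in\Sigma_T$ and all $K$.*

*Proof.* Choose a bounded convex complex neighborhood $\Omega$ of $X$ such that $g_{a,b}(x)$ is holomorphic near $\Theta\times\overline\Omega$. Let $\|\cdot\|_\Omega$ be the norm of $L^2(\Omega)$. For holomorphic functions it controls the supremum on a smaller neighborhood. By Bernstein's theorem, it suffices to prove $\|h\|_\Omega\le C\|h\|$ on $\Sigma_T$.

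Normalize the vector of output weights to have length 1. Then $h=h_\lambda$ depends analytically on a parameter $\lambda$ that ranges over a compact set. If the inequality fails, some point $(\lambda_0,0)$ lies in the closure of the semianalytic set
$$Z=\{(\lambda,\tau):\|h_\lambda\|^2<\tau\|h_\lambda\|_\Omega^2\}.$$
By the curve selection lemma [14], there is a real-analytic arc $(\lambda(t),\tau(t))$ that equals $(\lambda_0,0)$ at $t=0$ and lies in $Z$ for small $t>0$. Along it, $h_{\lambda(t)}=t^k(h^*+O(t))$ for some $k\ge0$ and some nonzero holomorphic $h^*$. Such a function cannot vanish on all of $X$. Hence $\|h_{\lambda(t)}\|/\|h_{\lambda(t)}\|_\Omega$ has a positive limit, which contradicts $\tau(t)\to0$. □

By Lemma 1 and (A), $\Delta_T=\operatorname{dist}(f,\Sigma_T)>0$ for every $T$.

**Lemma 2.** *Suppose that $t_n\le T$ and $\|e_{n-1}\|\le\Delta_T/2$. Then $f_n=w_nf_{n-1}+h_n$ with a unique $w_n>0$ and a unique $h_n$ in the span of the block, and*
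$$|\ln w_n|+\|h_n\|\le C\delta_n. \tag{2}$$
*If the block is a single node $g$, then $\delta_n\asymp|\langle e_{n-1},g\rangle|$, and $(w_n,h_n)$ depends continuously on $(f_{n-1},g)$.*

*Proof.* Let $Q$ project onto the orthogonal complement of the block, so that $\|Qf\|\ge\Delta_T$. Both $Qf_{n-1}$ and $Qf_n=w_nQf_{n-1}$ are within $\Delta_T/2$ of $Qf$. They therefore have positive inner products with $Qf$ and norms in $[\Delta_T/2,1]$. This gives uniqueness, the stated continuity, $w_n\asymp1$ and $|w_n-1|\le2\delta_n/\Delta_T$. Now (2) follows from $h_n=f_n-f_{n-1}-(w_n-1)f_{n-1}$.

For a single node, $\delta_n^2=\langle e_{n-1},h_n\rangle\le C\delta_n|\langle e_{n-1},g\rangle|$. The reverse estimate is in (1). □

**Theorem 1.** *Assume (A), and put $K_n=\lceil3\gamma^{-1}\ln n\rceil$.*

(a) *Every run satisfies $\|e_n\|\ge\frac12E_{K_n}$ for infinitely many $n$.*

(b) *For each $\eta>0$, every run satisfies $\|e_n\|\ge\frac12E_{\lceil\eta\sqrt n\rceil}$ for all large $n$.*

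(c) *Let $f_n=w_nf_{n-1}+h_n$ be any bounded sequence with $f_0=0$, $|w_n|\le1$ and $h_n\in\Sigma_T$. Then $\|f-f_n\|\ge\frac12E_{K_n}$ for all large $n$.*

*Proof.* We use the inequality $\|f-f_n\|\ge E_K-E_K(f_n)$, and note that $E_{K_n}=n^{-o(1)}$ by (A). In (c), the $h_n$ are bounded, so Lemma 1 gives $E_{K_n}(f_n)\le Cn^{-2}$. This proves (c).

In (a) and (b) we may assume $e_n\to0$, since $E_K\to0$. Fix $N_0$ so large that Lemma 2 applies for $n>N_0$, and put $W_{k,n}=\prod_{k<j\le n}w_j$. Then
$$f_n=W_{N_0,n}f_{N_0}+\sum_{N_0<k\le n}W_{k,n}h_k.$$
By Lemma 1, with a constant depending on $f_{N_0}$,
$$E_K(f_n)\le Cne^{-\gamma K}\max_{N_0\le k\le n}W_{k,n}. \tag{3}$$
Since $\sum\delta_k^2<\infty$, we have $\sum_{k\le n}\delta_k=o(\sqrt n)$. By (2), the maximum in (3) is $e^{o(\sqrt n)}$. For $K=\lceil\eta\sqrt n\rceil$ we obtain $E_K(f_n)=o(E_K)$, which proves (b).

Suppose that (a) fails. Enlarge $N_0$ so that $\|e_N\|<\frac12E_{K_N}$ for all $N\ge N_0$. Fix such an $N$ and put $z_j=E_{K_N}(f_j)$. The errors are nonincreasing, so
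$$\tfrac12E_{K_N}\le z_j\le\tfrac32E_{K_N}\qquad(j\ge N).$$
If $N_0$ is large enough, the identity $w_jf_{j-1}=f_j-h_j$ gives
$$w_jz_{j-1}\le z_j+CN^{-3}\le(1+N^{-5/2})z_j\qquad(j>N).$$
The product telescopes, and for $N\le k\le l\le N^2$ we get
$$W_{k,l}\le3(1+N^{-5/2})^{N^2}\le4.$$
At most $1+\log_2\ln n$ intervals of the form $[N,N^2]$ cover $[N_0,n]$. The maximum in (3) is therefore at most $4\ln^2n$. Hence $E_{K_n}(f_n)=o(E_{K_n})$, which contradicts $\|e_n\|<\frac12E_{K_n}$. □

For $d\ge3$, counting parameters gives a stronger restriction than (b) for some targets. The argument adapts the sign-counting method of Maiorov and Meir [15] to an individual target.

**Theorem 2.** *For every $s>0$ there is a target with $E_K\asymp K^{-s}$ for which the following holds. Every run with $t_n=1$ for all large $n$ satisfies $\|e_n\|\ge c(n\ln n)^{-s/d}$ for all large $n$.*

*Proof.* List the orthonormal product Legendre polynomials $\varphi_1,\varphi_2,\dots$ by total degree. Let $f$ be the normalization of $\sum_j\epsilon_jj^{-1/2-s/d}\varphi_j$, with independent uniform signs $\epsilon_j$. Then $E_K\asymp K^{-s}$.

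It suffices to consider runs with $e_n\to0$. For large $n$, the network $f_n$ has at most $2n$ nodes. By (2), the sum of its absolute output weights is at most $e^{o(\sqrt n)}\le e^n$. Approximate the map $(a,b)\mapsto g_{a,b}$ within $e^{-2n}$ by an $L^2(X)$-valued polynomial of degree $Cn$. Then $f_n$ is within $e^{-n}$ of a member of a family $\mathcal F_n$ that does not depend on the signs. The Legendre coefficients of this family are polynomials of degree at most $Cn$ in $m=2n(d+2)$ real variables.

By Warren's bound in the form given in [16], $M\ge m$ polynomials of degree at most $k$ in $m$ variables have at most $(8ekM/m)^m$ sign patterns in $\{-1,0,1\}^M$. Take $M=\lceil32m\ln n\rceil$ and the coefficients with $M<j\le2M$. For large $n$ there are at most $n^{2m}$ patterns.

By Hoeffding's inequality, a fixed pattern agrees with $(\epsilon_j)$ in more than $3M/4$ places with probability at most $e^{-M/8}\le n^{-4m}$. By the Borel–Cantelli lemma, almost surely, for all large $n$ every member of $\mathcal F_n$ has at least $M/4$ wrong signs. Its squared distance from $f$ is then at least $cM^{-2s/d}$, and the term $e^{-n}$ is negligible. □

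## 4 Approximation Capability with Random Nodes

The next two lemmas show that a function almost orthogonal to a grid of nodes is almost orthogonal to the polynomials of low degree. They make quantitative the familiar device of differentiating a node with respect to its weights [5].

**Lemma 3.** *There is $b_0\in(-1,1)$ such that $|\sigma^{(k)}(b_0)|\ge c^{k+1}k!$ for all $k\ge0$.*

*Proof.* The poles of $\sigma$ are $(2j+1)\pi i$, $j\in\mathbb Z$, each with residue 1. For $k\ge1$ and $|b|\le1$, the partial fraction expansion gives
$$\frac{\sigma^{(k)}(b)}{k!}=\frac{2(-1)^k}{|b+\pi i|^{k+1}}\Big(\cos\big((k+1)\arg(b+\pi i)\big)+O(2^{-k})\Big).$$
The set of $b$ for which the cosine has modulus below $k^{-2}$ has measure $O(k^{-2})$. Almost every $b$ lies in only finitely many of these sets and is not a zero of any $\sigma^{(k)}$. Any such $b$ will do. □

From now on we write $g_a=g_{a,b_0}$.

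**Definition 3.** *Let $B=I_1\times\dots\times I_d\subset[-1,1]^d$ be a box with nonempty interior, and let $\nu>0$. Take $M$ equally spaced points, including the endpoints, in each of $I_2,\dots,I_d$. They determine $M^{d-1}$ segments of $B$ parallel to the first axis. An $(M,\nu)$-grid consists of $M$ points on each segment, at mutual distances at least $\nu/M$.*

**Lemma 4.** *Let the sides of $B$ be at most $\ell_0=(2e)^{-d}/d$. There are positive integers $C_1,C_2$, depending only on $B$ and $\nu$, with the following property. If $K\ge1$, $\|\psi\|=1$ and $|\langle\psi,g_a\rangle|\le e^{-C_2K}$ at all points of a $(C_1K,\nu)$-grid, then*
$$\|\Pi_K\psi\|\le e^{-K}\qquad\text{and}\qquad|\langle\psi,f\rangle|\le E_K+e^{-K}.$$

*Proof.* The function $\phi(a)=\langle\psi,g_a\rangle$ extends holomorphically, with $|\phi|\le C$, to the product of the rectangles $|\operatorname{Re}a_i|<2$, $|\operatorname{Im}a_i|<1/d$. Interpolating it in one variable at $M$ points of $I_i$ leaves a remainder of at most $C(d\ell_0)^M$.

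For points with gaps at least $\theta$, Lagrange's formula bounds the Lebesgue constant by $(2|I_i|/\theta)^{M-1}/(M-1)!$. This is at most $C^M$ in the first variable and at most $(2e)^M$ in the others. Let $\varepsilon$ be the maximum of $|\phi|$ on the grid. Interpolating along the segments first, and then in the other variables, gives
$$\sup_B|\phi|\le C^M\varepsilon+C2^{-M}.$$
If $\varepsilon\le(2C)^{-M}$, the right side is $O(2^{-M})$.

Apply the two-constants theorem in each variable in turn, on the rectangle slit along $I_i$. This gives $|\phi|\le C2^{-\vartheta M}$ on the polydisc $|a_i|\le1/(2d)$, where $\vartheta>0$ depends only on $B$.

The Taylor coefficient of $a^\alpha$ in $\phi$ is $\sigma^{(|\alpha|)}(b_0)\langle\psi,x^\alpha\rangle/\alpha!$. Cauchy's estimates and Lemma 3 give $|\langle\psi,x^\alpha\rangle|\le C^K2^{-\vartheta M}$ for $|\alpha|\le K$. An orthonormal Legendre polynomial of degree at most $K$ has absolute coefficient sum at most $C^K$. Hence $\|\Pi_K\psi\|\le C^K2^{-\vartheta M}$.

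Take $M=C_1K$ with $C_1$ large, and then take $C_2$ large. The second conclusion follows by splitting $f$ into $\Pi_Kf$ and $f-\Pi_Kf$. □

In particular, the nodes $g_a$ span a dense subspace of $L^2(X)$.

**Theorem 3.** *Assume (A). Let the lengths $t_n$ be fixed in advance, and let the node parameters be independent and uniform on $\Theta$. Then, almost surely, $\|e_n\|\le2E_{\lfloor c\ln n\rfloor}$ for all large $n$.*

*Proof.* Suppose that $\|e_{n-1}\|>E_K+e^{-K}$, and put $\psi=e_{n-1}/\|e_{n-1}\|$. By (1), $\langle\psi,f\rangle=\|e_{n-1}\|$. Lemma 4, for equally spaced grids in a fixed box, yields a node with $|\langle\psi,g\rangle|>e^{-C_2K}$.

Nodes are Lipschitz in their parameters. A random node therefore has $|\langle\psi,g\rangle|\ge\frac12e^{-C_2K}$ with probability at least $ce^{-(d+1)C_2K}$. By (1), the conditional expectation of $\|e_n\|^2$ is at most $(1-e^{-C_3K})\|e_{n-1}\|^2$ for some constant $C_3$. Iteration and Markov's inequality give
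$$\mathbb P\big(\|e_n\|>E_K+e^{-K}\big)\le e^{2K}\exp(-ne^{-C_3K}).$$
For $K=\lfloor\ln n/(2C_3)\rfloor$ these probabilities are summable. Finally, $e^{-K}\le E_K$ for large $K$ by (A). □

## 5 Approximation Capability with Chosen Nodes

In this section all runs are unit runs and all nodes have the form $g_a$. A step with the node $g$ is a *call* of $g$. We write $u$ for the current network and $\delta$ for the size $\delta_n$ of a call.

The construction has three parts. First, $O(K^d)$ calls insert $\kappa S$ into the network, where $S$ is a good approximant and $\kappa$ is exponentially small in $K$. Next, $O(K)$ rounds of $O(K)$ calls each at least double $\kappa$. Finally, repeated calls of a fixed number of nodes bring the error down to that of $S$. Rescaling enlarges unwanted terms along with $S$, so auxiliary weights must be cancelled exactly.

### 5.1 Frames and Sweeps

**Definition 4.** *A frame is a linearly independent list of nodes $g_1,\dots,g_m$, denoted by its span $V$. Let $P_V$ be the orthogonal projection onto $V$, and put $Q_V=I-P_V$, $f_V=P_Vf$ and $e_V=Q_Vf$. Let $\beta_V$ be the coefficient of $g_1$ in $f_V$. The frame is regular if $g_1=g_{a^*}$ with $a^*\in(-1,1)^d$, $\beta_V\ne0$, and $\nabla_a\langle e_V,g_a\rangle\ne0$ at $a^*$. A sweep calls $g_1,\dots,g_m$ in order.*

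By (A), $e_V\neq0$ for every frame.

**Lemma 5.** *Every space $V_0$ spanned by finitely many nodes is contained in a regular frame.*

*Proof.* For any frame, the gradient of $\|e_V\|^2$ with respect to the parameter of the first node is $-2\beta_V\nabla_a\langle e_V,g_a\rangle$. It suffices to make this gradient nonzero.

By density, $\langle e_{V_0},g_a\rangle$ has a constant nonzero sign on some open ball. On that ball put $n_a=Q_{V_0}g_a/\|Q_{V_0}g_a\|$ and $\mu(a)=\langle e_{V_0},n_a\rangle$. Adjoining $g_a$ to $V_0$ lowers the squared error by $\mu(a)^2$. If $\mu$ is not constant, take as first node a $g_a$ with $\nabla\mu(a)\ne0$.

If $\mu$ is constant, fix $a'$ in the ball and put $\chi(a)=\langle n_a,n_{a'}\rangle>-1$. This function is not constant. Otherwise it would equal 1, and by analyticity all nodes would lie in $V_0+\mathbb Rg_{a'}$. Choose $a$ with $\nabla\chi(a)\ne0$, so that $\chi(a)<1$. Adjoining both $g_a$ and $g_{a'}$ lowers the squared error by $2\mu^2/(1+\chi(a))$, which has nonzero gradient in $a$. □

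For a frame $V$ and the current network $u$, define
$$v=P_V(f-u),\qquad y=Q_Vu,\qquad G=\|e_V\|^2-\|f-u\|^2.$$
We call $G$ the *gain*. Each call increases it by $\delta^2$. Expanding the squares gives
$$G=2\langle e_V,y\rangle-\|y\|^2-\|v\|^2=2\langle e_V,y\rangle-\|u-f_V\|^2. \tag{4}$$

**Lemma 6.** (a) *A sweep starting at $u$ increases $G$ by at least $c\|v\|^2$.*

(b) *Suppose that $\|f-u\|\le\Delta_1/2$, that the gain is $G_0>0$, and that $\Gamma=\langle e_V,y\rangle^2/\|y\|^2\ge c_0>0$. Sweeps preserve $\Gamma$ and the space $Y=V+\mathbb Ru$. After at most $C/G_0$ sweeps we have $G\ge\Gamma/2$. Each further sweep multiplies*
$$\Gamma-G=\|f-u\|^2-\operatorname{dist}(f,Y)^2$$
*by at most $1-c$.*

*The constants depend only on $m$, on $c_0$, and on a lower bound for the least eigenvalue of the Gram matrix of the frame.*

*Proof.* (a) The residual is orthogonal to $g_i$ at some moment of the sweep. Thus $|\langle f-u,g_i\rangle|\le C\sum\delta$, where the sum is over the sweep. It follows that $\|v\|^2\le C\sum\delta^2$.

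(b) A call of a frame node multiplies $y$ by a positive number, so it preserves $\Gamma$ and $Y$. Put $\psi=P_Yf-u$ and $\hat y=y/\|y\|$. Then $\|\psi\|^2=\Gamma-G$, $P_V\psi=v$ and $\psi\perp u$. Bessel's inequality for $\hat y$ and the orthogonal pair $\psi,u$ gives
$$\|v\|^2=\|\psi\|^2-\langle\psi,\hat y\rangle^2\ge\|\psi\|^2\,\|y\|^2/\|u\|^2.$$
Here $\|u\|\le1$, and $\|y\|\ge G/2$ by (4). By (a), a sweep increases $G$ by at least $cG^2(\Gamma-G)$. While $G\le\Gamma/2$, each sweep therefore lowers $1/G$ by a positive constant. Afterwards $\Gamma-G$ decreases geometrically. □

### 5.2 Inserting a Small Copy of a Good Network

**Lemma 7.** *For the grids $\{a_j\}$ of Lemma 4 there are weights $z_j$, depending continuously on the grid points, such that $\sum_j|z_j|\le e^{CK}$ and $S=\sum_jz_jg_{a_j}$ satisfies $\|f-S\|\le E_K+e^{-K}$.*

*Proof.* Put $\lambda=e^{-(C_2+1)K}$, and let $z$ minimize $\|f-S\|^2+\lambda^2|z|^2$. The minimizer is continuous in the grid points and satisfies $\lambda|z|\le1$, which gives the bound on the weights.

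For $\psi=f-S$ we have $\langle\psi,g_{a_j}\rangle=\lambda^2z_j$, of modulus at most $\lambda$. There is nothing more to prove if $\|\psi\|\le e^{-K}$. Otherwise Lemma 4 applies to $\psi/\|\psi\|$, and
$$\|\psi\|^2\le\|\psi\|^2+\lambda^2|z|^2=\langle\psi,f\rangle\le\|\psi\|(E_K+e^{-K}).\qquad\square$$

We now call the nodes of a grid once in forward order and once in reverse order. The grid is chosen so that the two weights of each node cancel, except for a prescribed small amount.

**Lemma 8.** *Suppose that a run has reached $u_0$ with $\|f-u_0\|\le\Delta_1/2$. Suppose also that $a\mapsto\langle f-u_0,g_a\rangle$ has a zero $a^\circ\in(-1,1)^d$ with nonzero gradient. Then there are a node $g^+$ and an integer $C_4$ such that, for every large $K$, at most $CK^d$ further calls lead to a network in*
$$\operatorname{span}\{u_0,g^+\}+\kappa S,\qquad\text{where}\quad\|f-S\|\le E_K+e^{-K},\quad e^{-C_4K}\le\kappa\le e^{-K}.$$

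*Proof.* For $U$ near $u_0$ put
$$\pi(U)=\frac{\langle f,U\rangle}{\|U\|^2}U,\qquad\Phi(U,a)=\langle f-\pi(U),g_a\rangle.$$
Then $\pi(u_0)=u_0$. If $U'-U$ is a multiple of $g_a$ and $\Phi(U',a)=0$, then a call of $g_a$ takes $\pi(U)$ to $\pi(U')$. Indeed, $f-\pi(U')$ is orthogonal to $U'$ and to $g_a$, hence also to $U$.

*Choice of constants.* The derivative of $\Phi(\cdot,a^\circ)$ at $u_0$ in the direction $g_{a^\circ}$ is $-q$, where $q=\operatorname{dist}(g_{a^\circ},\mathbb Ru_0)^2$. We have $q>0$ because $u_0\notin\Sigma_1$. After permuting coordinates, the derivative $\partial_1\Phi$ in the first coordinate of $a$ is nonzero at $(u_0,a^\circ)$.

By continuity and the implicit function theorem, there are a ball $\mathcal U$ about $u_0$ and a box $B$ about $a^\circ$, with sides at most $\ell_0$, such that for $U\in\mathcal U$ and $a,a'\in B$,
$$-1.1q\le D_U\Phi(U,a)[g_{a'}]\le-0.9q,\qquad|\partial_1\Phi(U,a)|\asymp1,\qquad\frac12\le\frac{\langle f,U\rangle}{\|U\|^2}\le2. \tag{5}$$
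We may also require that $\Phi(U,\cdot)$ has exactly one zero on each segment of $B$ parallel to the first axis. This zero is Lipschitz in $U$.

Choose $a^+\in B$ with $\omega=\Phi(u_0,a^+)>0$, and put $g^+=g_{a^+}$. Take $\omega$ so small that $u_0+\sum_j\beta_jg_{a_j}\in\mathcal U$ whenever $\sum_j|\beta_j|\le6\omega/q$. All the functions $U_k,\widetilde U_k$ below are of this form. None of these choices depends on $K$.

*The forward pass.* Let $M$ be large and $N=M^d$. Run through the $M^{d-1}$ segments of Definition 3 cyclically, $M$ times. Given
$$\lambda=(\lambda_0,\dots,\lambda_N)\in[\tfrac13,3]\times[\tfrac12,2]^N,\qquad\text{put}\quad\alpha=\frac{\lambda_0\,\omega}{q(N+1)}.$$
Starting from $U_0=u_0$, define a point $a_k$ on the $k$-th segment of this list by
$$U_k=U_{k-1}+\lambda_k\alpha g_{a_k},\qquad\Phi(U_k,a_k)=0\qquad(1\le k\le N).$$
This is a fixed point equation for a self-map of the segment with Lipschitz constant $O(\alpha)$. For large $M$, the point $a_k$ is therefore unique and continuous in $\lambda$.

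If $k<l$ and $a_k,a_l$ lie on the same segment, then $l-k\ge M^{d-1}$. By (5), $\Phi(U_l,a_k)\le-c/M$, and so $|a_l-a_k|\ge\nu/M$. Here $\nu>0$ is independent of $M$ and $\lambda$. The points thus form an $(M,\nu)$-grid.

Take $M=C_1K$, and let $z_j$ and $S$ be given by Lemma 7. Fix $\tau=e^{-C'K}$, with $C'\ge2$ so large that $\tau\sum_j|z_j|\le\alpha/10$ for all $\lambda$.

*The reverse pass.* Put $\widetilde U_{N+1}=U_N+\alpha g^+$. For $k=N,\dots,1$ put
$$\widetilde U_k=\widetilde U_{k+1}+(\tau z_k-\lambda_k\alpha)g_{a_k}=U_k-\lambda_k\alpha g_{a_k}+\alpha g^++\tau\sum_{j\ge k}z_jg_{a_j}.$$
We need a common zero of the continuous functions
$$\Psi_0(\lambda)=\Phi(\widetilde U_{N+1},a^+),\qquad\Psi_k(\lambda)=\Phi(\widetilde U_k,a_k)\quad(1\le k\le N).$$
Integrating (5) from $U_k$ to $\widetilde U_k$ gives
$$\Psi_k\le q\alpha(0.55-0.9+0.11)<0\quad\text{if }\lambda_k=\tfrac12,$$
$$\Psi_k\ge q\alpha(1.8-1.1-0.11)>0\quad\text{if }\lambda_k=2.$$
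The weights in $\widetilde U_{N+1}-u_0$ are positive, with sum between $\lambda_0\omega/(2q)$ and $2\lambda_0\omega/q$. Hence $\Psi_0\ge\omega(1-2.2/3)>0$ if $\lambda_0=\frac13$, and $\Psi_0\le\omega(1-1.35)<0$ if $\lambda_0=3$.

Each $\Psi_k$ therefore has opposite signs on the two faces belonging to $\lambda_k$. The Poincaré–Miranda theorem gives a common zero. For that $\lambda$, the $2N+1$ calls
$$g_{a_1},\dots,g_{a_N},\ g^+,\ g_{a_N},\dots,g_{a_1}$$
lead to $\pi(\widetilde U_1)=\pi(u_0+\alpha g^++\tau S)$. By (5), the coefficient of $S$ lies in $[\tau/2,2\tau]$. □

### 5.3 Doubling the Copy

Fix a regular frame with first node $g_{a^*}$. Changing the sign of all nodes changes no run, so we may assume $\beta_V>0$. Choose a unit vector $\zeta$ with $\langle e_V,\partial_\zeta g_{a^*}\rangle>0$, and let $V(t)$ be the list in which $a^*$ is replaced by $a^*+t\zeta$. For some $\ell>0$, all $V(t)$ with $0\le t\le\ell$ are frames, and
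$$\beta_{V(t)}\asymp1,\qquad\langle e_{V(t)},\partial_\zeta g_{a^*+t'\zeta}\rangle\asymp1\qquad(0\le t,t'\le\ell). \tag{6}$$
Let $S$ satisfy $\|f-S\|\le\frac12\min_t\|e_{V(t)}\|$. Then $\|S\|\le2$ and $\langle e_{V(t)},S\rangle\ge c$. The constants below are uniform in $t$ and $S$.

**Lemma 9.** *There are $R,c,C>0$ such that the following holds for all small $\rho>0$. Let $0\le t\le\ell-R\rho$. Suppose that the current network has error at most $\Delta_1/2$, lies in $V(t)+\kappa_0S$ with $0<\kappa_0\le\rho^{3/2}$, and has gain at least $-\rho^3$ relative to $V(t)$.*

*Then, for some $r\in[\rho,R\rho]$, at most $C/\rho$ calls lead to a network in $V(t+r)+\kappa_1S$ with $2\kappa_0\le\kappa_1\le C\kappa_0$. Its gain relative to $V(t+r)$ is at least $c\kappa_1-\rho^3$.*

*Proof.* We shall choose $R$ first, then a small $\eta>0$, and finally let $\rho\to0$. In Steps 1 and 2, the constants $c,C$ and those in $\asymp$ do not depend on $R$ or $\eta$. The terms $o(1)$ are uniform in $r\in[\rho,R\rho]$.

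Write $V=V(t)$, and let $g$ and $g'$ be the first nodes of $V$ and $V(t+r)$. By (6),
$$\|g'-g\|\le Cr,\qquad\langle e_V,g'\rangle=\langle e_V,g'-g\rangle\asymp r.$$
We follow the weights that the updates produce in
$$u=pg+p'g'+\sum_{i\ge2}p_ig_i+\kappa S.$$
Initially $p'=0$ and $\kappa=\kappa_0$.

*Step 1: giving $g'$ a small weight.* By (4), we start with $|G|\le C\rho^{3/2}$ and $\|u-f_V\|=o(1)$. Call $g$ once. By (2), $\kappa$ changes by a bounded factor, so both estimates persist and this call has $\delta=o(1)$. Then make $J_0=\lceil\eta/\rho\rceil$ alternating calls $g',g,g',\dots$.

Before each alternating call, the residual is orthogonal to the other node of the pair. By Lemma 2,
$$\delta\asymp|\langle f-u,g'-g\rangle|\le Cr.$$
Hence $\sum\delta\le C\eta R+o(1)$. If $\eta R$ is small, (2) shows that all partial products of the rescaling weights lie in $[\frac12,2]$. Also, $u$ stays so close to $f_V$ that $\langle f-u,g'-g\rangle\asymp r$. Each alternating call therefore has $\delta\asymp r$.

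Let $G_*$ and $p'_*$ be the values of $G$ and $p'$ at the end. We have $G_*\asymp J_0r^2$, because $J_0r^2\ge\eta\rho$ dominates the initial gain. By (2), $|p'_*|\le CJ_0r$. By (4), $G_*\le2p'_*\langle e_V,g'\rangle+C\rho^{3/2}$, which bounds $p'_*$ from below. Thus
$$G_*\asymp J_0r^2,\qquad p'_*\asymp J_0r. \tag{7}$$
We take $\eta R$ so small that $p'_*\le\beta_V/16$.

*Step 2: enlarging that weight by rescaling.* Now sweep $V$ repeatedly. Each call multiplies $p'$ and $\kappa$ by the same positive factor. We have $y=p'Q_Vg'+\kappa Q_VS$, and $\kappa/(p'r)=o(1)$ by (7). Consequently
$$\|y\|\asymp\langle e_V,y\rangle\asymp p'r,\qquad\Gamma\ge c.$$
Since $G>0$, (4) shows that whenever $p'$ is below a fixed constant,
$$G\le Cp'r=o(1),\qquad\|u-f_V\|=o(1),\qquad p+p'=\beta_V+o(1). \tag{8}$$
The last relation uses $g'=g+o(1)$, $\kappa=o(1)$ and the linear independence of the frame.

In particular, $p>0$ at the start of Step 2. As long as $p$ has remained positive, (8) gives $p'\le\beta_V+o(1)$. By (2), $p'$ is then still bounded after the next call, so (8) continues to hold. That call has $\delta^2\le G=o(1)$, and hence rescaling weight $1+o(1)$.

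By Lemma 6(b), the gain reaches $\Gamma/2$ within $C/G_*$ calls, which is incompatible with (8). Hence there is a first call of Step 2 after which $p\le0$. Let $J(r)$ be its number, and stop there. Then $J(r)\le C/G_*$, and $p'=\beta_V+o(1)$ at that moment. So Step 2 has multiplied $\kappa$ by a factor between $15$ and $C/\eta$.

For a lower bound on $J(r)$, consider the first moment at which $p'\ge2p'_*$. At that moment $p'\le Cp'_*$, so $G\le CG_*$ by (7) and (8). Summing (2) over Step 2 up to that moment and using the Cauchy–Schwarz inequality, we get
$$\ln2\le C\sum\delta\le C\sqrt{J(r)\,G_*}.$$
Therefore
$$J(r)\asymp\frac1{J_0r^2}. \tag{9}$$

*Step 3: removing $g$ exactly.* Fix $R$ so large that (9) implies $J(R\rho)<J(\rho)$. Then fix $\eta$ as required in Step 1. From here on, constants may depend on $R$ and $\eta$.

The order of the calls does not depend on $r$. By Lemma 2, the value of $p$ after any fixed number of calls is continuous in $r$. If $p$ were strictly negative after call $J(r)$ for every $r$, then $J$ would be locally constant on $[\rho,R\rho]$, and hence constant. This contradicts the choice of $R$.

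So $p=0$ at the stopping moment for some $r$, which we now fix. The network lies in $V(t+r)+\kappa_*S$, with $7\kappa_0\le\kappa_*\le C\kappa_0$.

*Step 4: restoring the gain.* Let $G,v,y$ now refer to $V'=V(t+r)$. The gain relative to $V$ was positive and $\|e_{V(t)}\|^2$ is Lipschitz in $t$, so $G\ge-C\rho$. Perform $\lceil C_5\ln(1/\rho)\rceil$ sweeps of $V'$.

Up to and including the first call, if any, at which $\kappa$ leaves $[\kappa_*/2,2\kappa_*]$, we have $G\le C\kappa_*\le\rho$. Over these calls $\sum\delta^2\le C\rho$, so
$$\sum\delta=O\big(\sqrt{\rho\ln(1/\rho)}\big)=o(1).$$
By (2), $\kappa$ cannot leave the interval, and $\kappa=(1+o(1))\kappa_*$ throughout.

Since $y=\kappa Q_{V'}S$, (4) gives $\|v\|^2\ge c'\kappa_*-G$ for a constant $c'>0$. By Lemma 6(a), each sweep multiplies the positive part of $c'\kappa_*-G$ by at most $1-c$. For large $C_5$ we end with $G\ge c'\kappa_*-\rho^3$. By (9), the total number of calls is at most $C/\rho$. □

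### 5.4 The Resulting Rate

Put $d^*=\max\{d,2\}$.

**Lemma 10.** *For every finite unit run with nodes $g_a$, possibly empty, there is a constant $C$ with the following property. For every large $K$, the run can be continued by at most $CK^{d^*}$ calls to a network with error at most $E_K+2e^{-K}$.*

*Proof.* By density and Lemma 5, there is a regular frame $V_1$ that contains the nodes used so far and satisfies $\|e_{V_1}\|<\Delta_1/4$. For this frame $y=0$ and $G=-\|v\|^2$, so its sweeps converge to $f_{V_1}$ by Lemma 6(a). The function $\langle e_{V_1},g_a\rangle$ has a zero with nonzero gradient at the first node. Such a zero persists under small perturbations of the residual. Finitely many sweeps therefore lead to a network $u_0$ as in Lemma 8.

Take a regular frame $V$ containing $V_1$ and $g^+$, and form the family $V(t)$ of Subsection 5.3. Nothing so far depends on $K$. For large $K$, Lemma 8 leads in $O(K^d)$ calls to a network in $V+\kappa S$, and $S$ is as close to $f$ as Subsection 5.3 requires. Put
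$$H=2(C_4+1)K,\qquad\rho=\frac{\ell}{RH}\asymp\frac1K.$$

Perform $\lceil C\ln K\rceil$ sweeps of $V$. They have $\sum\delta=O(\sqrt{\ln K})$, so by (2), $\kappa$ stays in $[e^{-(C_4+1)K},\rho^{3/2}]$. For such small $\kappa$, (4) gives $\|v\|^2\ge-G$. Initially $G\ge-1$, so Lemma 6(a) gives $G\ge-\rho^3$ at the end, if $C$ is large.

Apply Lemma 9 repeatedly until $\kappa>\rho^{3/2}$. Since $2^He^{-(C_4+1)K}>1$, at most $H$ applications are needed. The frame parameter therefore stays in $[0,\ell]$, and the number of calls is $O(H/\rho)=O(K^2)$.

For the last frame we have $G\ge c\rho^{3/2}$, $\Gamma\ge c$ and $S\in Y$. By Lemma 6(b), a further $O(\rho^{-3/2}+K)=O(K^{3/2})$ sweeps give
$$\|f-u\|^2\le\|f-S\|^2+e^{-2K}.\qquad\square$$

**Theorem 4.** *Assume (A).*

(a) *There is $c>0$, depending on $f$, such that for each large $n$ some unit run satisfies $\|e_n\|\le2E_{\lfloor cn^{1/d^*}\rfloor}$.*

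(b) *For every positive sequence $\omega_n\to\infty$, there is a unit run that satisfies $\|e_n\|\le2E_{\lfloor n^{1/d^*}/\omega_n\rfloor}$ for infinitely many $n$.*

*Proof.* Consider a finite run of length $n_0$, with constant $C$ in Lemma 10. Let $n\ge2n_0$ be large, and put $K=\lfloor(n/(2C))^{1/d^*}\rfloor$. The continuation has total length at most $n$. By (A), its error is at most $E_K+2e^{-K}\le2E_K$. Repeating the last call changes nothing, so we may take the length to be exactly $n$.

Starting from the empty run gives (a). For (b), take $n>n_0$ so large that also $K\ge n^{1/d^*}/\omega_n$. Then repeat the procedure indefinitely, each time from the run just constructed. □

## 6 Comparison of Convergence Rates

For algebraically decaying $E_K$, Theorems 1–4 give the following comparison. An example is a multiple of $|x_1|$, for which $s=3/2$.

**Corollary 1.** *Let $E_K\asymp K^{-s}$ with $s>0$. Use logistic nodes with parameters in $\Theta$ and blocks of bounded length.*

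1) *Every method with frozen output weights and bounded errors, including I-ELM and EI-ELM, has error at least $c(\ln n)^{-s}$ for all large $n$.*

2) *LCI-ELM with independent uniform nodes and a fixed schedule has error $O((\ln n)^{-s})$ almost surely. No run has error $o((\ln n)^{-s})$.*

3) *For every $\omega_n\to\infty$, some unit run has $\|e_n\|\le\omega_nn^{-s/\max\{d,2\}}$ for infinitely many $n$.*

4) *Every run has $n^{s/2}\|e_n\|\to\infty$. Thus for $d\le2$ the factor $\omega_n$ in 3) cannot be replaced by a constant.*

5) *For some such targets, every run with eventually unit lengths has $\|e_n\|\ge c(n\ln n)^{-s/d}$ for all large $n$.*

*Proof.* Item 1 is Theorem 1(c). Item 2 combines Theorem 3 with Theorem 1(a). Item 3 follows from Theorem 4(b), applied to a sufficiently slowly growing sequence. Item 4 follows from Theorem 1(b) by letting $\eta\to0$. Item 5 is Theorem 2. □

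To reach a prescribed small error $\varepsilon$, the methods in item 1 need at least $\exp(c\varepsilon^{-1/s})$ nodes, however these are selected. By Theorem 4(a), LCI-ELM with chosen nodes needs only $O(\varepsilon^{-\max\{d,2\}/s})$.

## 7 Conclusions

For logistic nodes with bounded parameters, bounded block lengths and targets with $E_K\asymp K^{-s}$, node selection cannot improve the logarithmic rate that LCI-ELM sustains over all steps. It can nevertheless reduce the number of nodes needed for a given accuracy from exponential to polynomial. This gain comes entirely from the rescaling weight, since the construction adds one node at a time. The exponent $s/2$ in dimensions one and two reflects the bound $e^{o(\sqrt n)}$ on the product of the rescaling weights.

The construction is an existence result. It uses knowledge of the target, repeated nodes and exact cancellations, and we do not propose it as a training algorithm. Our results do not cover unbounded hidden parameters or unbounded block lengths. We do not know whether a polynomial rate can be reached by screening polynomially many random candidates, or whether the logarithm in Theorem 2 can be removed for $d\ge3$.
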